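# Distance correlation and the central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance correlation is defined in every dimension and vanishes only under independence. The largest distance correlation $r(n)$ between a vector from the past of a stationary sequence and a vector lying $n$ steps in its future is therefore a natural mixing coefficient. We determine how fast it must decrease to force the central limit theorem. Given a finite moment of order greater than two, a monotone bound $r(n)\le\theta_n$ suffices if and only if $\theta_n$ decreases faster than every power of $n$. A polynomial rate controls only finitely many moments. For even $k\ge4$ and summands with all moments finite, $r(n)=O(n^{-a})$ forces the first $k$ moments of the normalized sums to their Gaussian values if and only if $a>(k-1)/2$. The counterexamples are sequences of fair signs. Replacing the Brownian motion in Brownian covariance by any other isotropic random field does not lower the threshold.

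**Keywords:** distance correlation, Brownian covariance, central limit theorem, mixing, stationary sequence.

## 1. Introduction

Inference from dependent observations usually rests on a central limit theorem, which in turn rests on some measure of how quickly the past is forgotten. This paper studies the measure supplied by the *distance correlation* $\mathcal R$ of Székely, Rizzo and Bakirov [15]. Let $(X_t)_{t\in\mathbb Z}$ be real, strictly stationary and centered. Write $X_I=(X_t)_{t\in I}$ and $S_n=X_1+\dots+X_n$, and put

$$
r(n)=\sup\{\mathcal R(X_I,X_J): I\subset(-\infty,0],\ J\subset[n,\infty)\text{ finite and nonempty}\}.
$$

How fast must $r(n)$ tend to zero for $S_n$ to be asymptotically normal?

For the classical coefficients, modest rates are enough. A bounded sequence satisfies the central limit theorem if its strong mixing coefficients are summable [9, Theorem 18.5.4]. For maximal correlation any rate will do, provided that $E|X_0|^{2+\delta}<\infty$ and $\operatorname{Var}S_n\to\infty$ [8].

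When Székely and Rizzo [14] introduced Brownian covariance, they named the central limit theorem as one of its advantages over Pearson covariance, referring to work later published in [1]. As far as we know, the hypothesis there concerns the normalized partial sums themselves, and the rate needed for vectors of observations has not been considered. The time series literature, for example Davis et al. [4], assumes a classical mixing condition and studies the sample distance correlation.

The answer differs from the classical ones in three ways.

(i) Decay faster than every power of $n$ is sufficient, and no slower monotone bound is sufficient, even for variables with values $\pm1$.

(ii) The rate $n^{-a}$ controls the moments of order $k<2a+1$. For even $k\ge4$ this is exact, including the endpoint.

(iii) No isotropic process in place of Brownian motion makes a polynomial rate sufficient, even if it is chosen anew for each pair $I,J$.

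The closest earlier result is that of Bradley and Pruss [3]. Following Janson [10] and Pruss [12], they constructed stationary $N$-tuplewise independent sequences that violate the central limit theorem. We borrow two ideas from them: constraining a product of block sums at successive scales, and detecting the constraint through a deficient even moment. Their theorem says nothing about the dependence between long vectors, which is what must be controlled here. On a finite cube, distributions with small Walsh coefficients and non-Gaussian sums were given by O'Donnell and Zhao [11] and Derksen et al. [5].

The weak response of distance-based statistics to higher-order structure in high dimension is studied in [7, 16, 17]. Our positive results use the classical device of splitting a product at its largest time gap; see Doukhan and Louhichi [6].

Section 2 contains the positive results and Section 3 the counterexamples. Other processes are treated in Section 4, and examples follow in Section 5.

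## 2. Distance correlation mixing

### 2.1. Motivation

**Notation.** We write $|x|$ for the Euclidean norm of a vector and $|I|$ for the size of a set. The Euclidean norm of a matrix or tensor is $\|\cdot\|$, and $\|\cdot\|_2$ is the norm of $L^2(P)$. Characteristic functions are denoted by $f$, and $X'$ is an independent copy of $X$. The value of the constant $C$ may change from line to line.

Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ have finite second moments, and let $H=P_{X,Y}-P_X\otimes P_Y$. We use three expressions for distance covariance [14, Definition 1, Theorems 7 and 8]:

$$
\mathcal V^2(X,Y)=\frac1{c_pc_q}\int\frac{|f_{X,Y}(t,s)-f_X(t)f_Y(s)|^2}{|t|^{1+p}|s|^{1+q}}\,dt\,ds, \tag{2.1}
$$

$$
\mathcal V^2(X,Y)=\iint|x-x'|\,|y-y'|\,H(dx,dy)\,H(dx',dy'), \tag{2.2}
$$

$$
\mathcal V^2(X,Y)=E\big[\operatorname{Cov}(W(X),W'(Y)\mid W,W')^2\big]. \tag{2.3}
$$

Here $c_p,c_q$ are positive constants. The Brownian fields $W,W'$ have covariance $|x|+|y|-|x-y|$ and are independent of each other and of $(X,Y)$. As usual, $\mathcal V(X)=\mathcal V(X,X)$ and $\mathcal R(X,Y)=\mathcal V(X,Y)/\sqrt{\mathcal V(X)\mathcal V(Y)}$, with $0/0=0$.

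A heuristic count suggests the exponent. Joint cumulants of size $n^{-k/2}$, spread over $n^k$ tuples, change the $k$th moment of $S_n/\sqrt n$ by a constant. Their squares also sum to a constant. For vectors of length $n$, these squares enter $\mathcal V^2$ with weight about $n^{1-k}$. Such dependence should therefore produce a distance correlation of only $n^{-(k-1)/2}$.

### 2.2. Definitions

**Definition 1.** The *distance mixing coefficient* is $r(n)$, as above. Its interval version is

$$
r_0(n)=\sup_{m\ge1}\mathcal R\big(X_{(-m,0]},X_{[n,n+m)}\big)\le r(n).
$$

**Definition 2.** A nonnegative sequence $\theta_n$ is *rapid* if $\theta_n=O(n^{-a})$ for every $a>0$.

We assume that $X_0$ is nondegenerate. Put $\gamma(n)=\operatorname{Cov}(X_0,X_n)$, and $\sigma^2=\sum_{n\in\mathbb Z}\gamma(n)$ when the series converges absolutely. The value $\sigma=0$ is allowed.

### 2.3. Properties of the coefficient

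The first lemma recovers mixed moments from distance covariance, with explicit dependence on the dimension. The second controls the denominator of $\mathcal R$.

**Lemma 1.** *Suppose that $X_0$ has moments of all orders. For integers $s,t,N\ge1$ there is a constant $C$ such that, for all $m$, all index sets $I,J$ of size $m$ and all $h>0$,*

$$
\|\operatorname{Cov}(X_I^{\otimes s},X_J^{\otimes t})\|\le Ch^{-(s+t-1)/2}\,\mathcal V(X_I,X_J)+Cm^{(s+t)/2}(hm)^N .
$$

**Lemma 2.** *Let $X$ be a random vector with $\mu=E|X|^2>0$, $v=\operatorname{Var}|X|^2<\infty$ and $\Sigma=EXX^{\mathsf T}$. Then*

$$
\mathcal V(X)\le4\|\Sigma\|\mu^{-1/2}+4v\mu^{-3/2}.
$$

**Theorem 1 (Moments).** *Suppose that $X_0$ has moments of all orders and $r_0(n)=O(n^{-a})$. Let $k\ge2$ be an integer with $a>(k-1)/2$. Then $\sum|\gamma(n)|<\infty$, and the first $k$ moments of $S_n/\sqrt n$ converge to those of $N(0,\sigma^2)$.*

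**Theorem 2 (Central limit theorem).** *Suppose that $E|X_0|^{2+\delta}<\infty$ for some $\delta>0$ and that $r(n)$ is rapid. Then $\sum|\gamma(n)|<\infty$, and $S_n/\sqrt n$ converges in distribution to $N(0,\sigma^2)$.*

These four statements are proved in the Appendix. When all moments are finite, Theorem 1 shows that rapid decay of $r_0$ already gives the central limit theorem.

## 3. A sequence of signs

In this section $X_t=\pm1$. For finite sets $A,G\subset\mathbb Z$, put $\chi_A=\prod_{u\in A}X_u$ and $Y_G=\sum_{u\in G}X_u$. We call $A$ odd or even according to its size.

### 3.1. Definition of the sequence

Fix an even integer $k\ge4$ and integers

$$
\ell_0=1,\qquad \ell_j\ge24k\,\ell_{j-1}\quad(j\ge1). \tag{3.1}
$$

Put $L_j=k\ell_j$ and $\lambda_j=\ell_j^{-1/2}$.

For each $j\ge1$, give each integer a *$j$-mark* with probability $1/L_j$, all independently. Call $[s,s+L_j)$ a *$j$-patch* if $s$ is its only $j$-marked site. Distinct $j$-patches are disjoint, and a given site begins one with probability at least $1/(eL_j)$.

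Conditionally on the marks, we define at each stage $j$ a partition of $\mathbb Z$ into finite *cells*, and a law $P_j$ under which the cells are independent. Expectation under this conditional law is $E_j$.

**Definition 3.** At stage 0 the cells are single sites carrying fair signs. At stage $j$, cut each $j$-patch into $k$ intervals of length $\ell_j$. Let the *block* $G_b$ be the union of the stage $j-1$ cells contained in the $b$th interval. Merge these blocks into one cell $K=G_1\cup\dots\cup G_k$, and give $X_K$ the density

$$
1-\prod_{b=1}^k\sin(\lambda_jY_{G_b}) \tag{3.2}
$$

with respect to its law under $P_{j-1}$. All other cells keep their laws.

By induction, the law of each cell is invariant under reversing all its signs. Indeed, this symmetry at stage $j-1$ makes the independent sines centered, so (3.2) is a probability density. The density is symmetric because $k$ is even.

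A stage $j$ cell lies in an interval of length $L_j$. Hence $\ell_j/2\le\ell_j-2L_{j-1}\le|G_b|\le\ell_j$.

For $A\subset K$,

$$
E_j\chi_A=E_{j-1}\chi_A-\prod_{b=1}^kE_{j-1}\big[\chi_{A\cap G_b}\sin(\lambda_jY_{G_b})\big]. \tag{3.3}
$$

The product vanishes unless every $A\cap G_b$ is odd, and in that case $E_{j-1}\chi_A=0$. In particular, any $k-1$ coordinates remain independent fair signs under $P_j$, and $E_jY_G^2=|G|$ for every $G$.

The essential estimate is uniform over the stages. Its proof is in the Appendix.

**Lemma 3.** *If $G$ is a block used at stage $j$, $A\subset G$ and $u\in G$, then*

$$
\big|E_{j-1}[\chi_A\sin(\lambda_jY_G)]\big|\le2\lambda_j,\qquad E_{j-1}[X_u\sin(\lambda_jY_G)]\ge\lambda_j/4 .
$$

Multiplying (3.3) over cells, we obtain for every finite $A$ the alternative

$$
E_j\chi_A=E_{j-1}\chi_A,\qquad\text{or}\qquad E_{j-1}\chi_A=0\ \text{ and }\ |E_j\chi_A|\le(2\lambda_j)^k. \tag{3.4}
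$$

### 3.2. Existence and mixing rate

For vectors of signs, the Brownian formula (2.3) becomes a sum over subsets.

**Lemma 4.** *There are weights $w_A\ge0$, for $\emptyset\ne A\subset I$, depending only on $|A|$ and $|I|$, and corresponding weights $w'_B$ for $J$, such that all vectors of signs satisfy*

$$
\mathcal V^2(X_I,X_J)=\sum_{A,B}w_Aw'_B\operatorname{Cov}(\chi_A,\chi_B)^2. \tag{3.5}
$$

*For every finite set $F$, we have $\sum_{A\cap F\ne\emptyset}w_A\le\sqrt{2|F|}$. If the signs are fair, then $\mathcal V(X_I)\ge1/2$.*

*Proof.* On $\{-1,1\}^I$, expand $W(x)=\sum_A\xi_A\chi_A(x)$. For nonempty $A,A'$,

$$
E\xi_A\xi_{A'}=-4^{-|I|}\sum_{x,y}|x-y|\,\chi_A(x)\chi_{A'}(y).
$$

This is zero if $A\ne A'$, as one sees by reversing a coordinate of $A\triangle A'$ in both $x$ and $y$. By permutation invariance, $w_A=E\xi_A^2$ depends only on $|A|$ and $|I|$. Substitution in (2.3) gives (3.5).

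Computing $\frac12E(W(x)-W(y))^2$ gives $|x-y|=\sum_Aw_A(1-\chi_A(x)\chi_A(y))$. Obtain $y$ from $x$ by replacing the coordinates in $F\cap I$ with independent fair signs. Then

$$
\sum_{A\cap F\ne\emptyset}w_A=E|x-y|\le(E|x-y|^2)^{1/2}\le\sqrt{2|F|}.
$$

Finally, let $Z$ be binomial with parameters $|I|-1$ and $1/2$. The first display gives $w_{\{u\}}=E(\sqrt{Z+1}-\sqrt Z)\ge1/(2\sqrt{|I|})$. Keeping only the terms $A=B=\{u\}$ in (3.5), with $J=I$, yields $\mathcal V^2(X_I)\ge1/4$. ∎

**Theorem 3.** *The laws $P_j$, averaged over the marks, converge to the law of a strictly stationary sequence of fair signs. Any $k-1$ of these signs are independent, and the sequence is mixing in the ergodic sense. There are positive constants $C_k,b_k$, depending only on $k$, such that*

$$
r(n)\le C_k\sum_{j\ge1:\,4L_j\ge n}\ell_j^{-(k-1)/2} \tag{3.6}
$$

*and*

$$
ES_n^k\le(k-1)!!\,n^{k/2}-b_k\,\ell_j^{k/2}\qquad(j\ge1,\ n\ge2L_j). \tag{3.7}
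$$

*Proof.* Let $\beta_j(A)$ be the average of $E_j\chi_A$ over the marks. By (3.4), $|\beta_j(A)-\beta_{j-1}(A)|\le(2\lambda_j)^k$, which is summable. The functions $\chi_A$ span the cylinder functions, so the averaged laws converge. Each is stationary and makes any $k-1$ coordinates independent fair signs, and the limit inherits both properties.

By induction, the stage $j$ cell containing $u$, together with its law, is determined by the marks within distance $L_1+\dots+L_j\le2L_j$ of $u$. Thus $\beta_j(A\cup B)=\beta_j(A)\beta_j(B)$ whenever $\min B-\max A>4L_j$.

Take $A\subset I\subset(-\infty,0]$ and $B\subset J\subset[n,\infty)$, with $n\ge1$. Put $d_j=\beta_j-\beta_{j-1}$. Under the limit law,

$$
\begin{aligned}
\operatorname{Cov}(\chi_A,\chi_B)&=\sum_{j:\,4L_j\ge n}D_j(A,B),\\
D_j(A,B)&=d_j(A\cup B)-d_j(A)\beta_j(B)-\beta_{j-1}(A)d_j(B).
\end{aligned}\tag{3.8}
$$

Here $D_j$ is the change in the covariance at stage $j$. We have $|D_j|\le3(2\lambda_j)^k$, which proves mixing.

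Moreover, $D_j(A,B)=0$ unless $A$ meets $(-4L_j,0]$ and $B$ meets $[1,4L_j]$. Lemma 4 therefore gives

$$
\sum_{A,B}w_Aw'_BD_j(A,B)^2\le9(2\lambda_j)^{2k}\cdot8L_j .
$$

Minkowski's inequality and the bound $\mathcal R(X_I,X_J)\le2\mathcal V(X_I,X_J)$ prove (3.6).

For (3.7), let $\tilde S_n$ be a sum of $n$ independent fair signs. Since any $k-1$ coordinates are independent,

$$
ES_n^k=E\tilde S_n^k+k!\sum_{A\subset[1,n],\,|A|=k}E\chi_A,\qquad E\tilde S_n^k\le(k-1)!!\,n^{k/2}.
$$

If $|A|=k$, stage $j$ changes the conditional mean of $\chi_A$ only when $A$ has one site in each block of one $j$-patch. By Lemma 3 it then lowers that mean by at least $(\lambda_j/4)^k$. Thus no stage increases the sum above, and each $j$-patch inside $[1,n]$ lowers it by at least

$$
(\ell_j/2)^k(\lambda_j/4)^k=8^{-k}\ell_j^{k/2}.
$$

For $n\ge2L_j$, the expected number of such patches is at least $1/e$. ∎

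**Remark 1.** Consider any sequence of integers $n$ along which $E(S_n/\sqrt n)^k\le(k-1)!!-\varepsilon$, with $\varepsilon>0$. Every subsequential limit of $S_n/\sqrt n$ has mean 0 and variance 1, by uniform integrability. Its $k$th moment is less than $(k-1)!!$, by Fatou's lemma, so it is not normal. By convergence of types, no other centering and scaling gives a nondegenerate normal limit along that sequence.

### 3.3. The exact threshold

**Corollary 1 (Critical exponent).** *For every even $k\ge4$ there is a stationary sequence of fair signs with $\sigma=1$ such that*

$$
r(n)=O(n^{-(k-1)/2}),\qquad \limsup_nE(S_n/\sqrt n)^k<(k-1)!!.
$$

*No subsequence of its partial sums is asymptotically normal. In particular, the condition $a>(k-1)/2$ in Theorem 1 cannot be weakened for such $k$.*

*Proof.* Take $\ell_j=(24k)^j$. Then (3.6) is a geometric series. In (3.7), use the largest $j$ with $2L_j\le n$, for which $\ell_j\ge n/(48k^2)$. Now apply Remark 1. ∎

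**Theorem 4.** *For a positive nonincreasing sequence $\theta_n$, the following are equivalent.*

(i) *The sequence $\theta_n$ is rapid.*

(ii) *The sums $S_n/\sqrt n$ have a normal limit, possibly degenerate, for every centered stationary sequence that has a finite moment of order greater than two and satisfies $r(n)\le\theta_n$ for all $n\ge1$.*

(iii) *The same conclusion holds for every stationary sequence of fair signs that satisfies $r(n)\le\theta_n$ for all $n\ge1$.*

*Proof.* Theorem 2 shows that (i) implies (ii), and (ii) contains (iii).

Suppose that (i) fails, so that $\sup_nn^a\theta_n=\infty$ for some $a>0$. Choose an even $k\ge4$ with $(k-1)/2\ge a$. Monotonicity gives $\sup_\ell\ell^a\theta_{4k\ell}=\infty$, on taking $\ell=\lfloor n/(4k)\rfloor$. We can therefore choose the $\ell_j$ successively to satisfy (3.1) and

$$
C_k\,\ell_j^{-(k-1)/2}\le2^{-j}\theta_{4L_j}.
$$

By (3.6) and monotonicity, $r(n)\le\theta_n$ for all $n$. By (3.7), Remark 1 applies along $n=2L_j$. Thus (iii) fails. ∎

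## 4. Extensions

### 4.1. Covariance with respect to other processes

Székely and Rizzo [14] define covariance with respect to arbitrary processes. For measurable random fields $U,V$, independent of each other and of $(X,Y)$, their definition reads

$$
\operatorname{Cov}^2_{U,V}(X,Y)=E\big[\operatorname{Cov}(U(X),V(Y)\mid U,V)^2\big].
$$

Put $\operatorname{Var}_U(X)=\operatorname{Cov}_{U,U'}(X,X)$, and define $\operatorname{Cor}_{U,V}$ by the same normalization as $\mathcal R$. One might hope that a better choice of process would make some polynomial rate sufficient.

Call a square integrable field $U$ on $\mathbb R^p$ *isotropic* if $E(U(x)-U(y))^2$ depends only on $|x-y|$. Call it *regular* if, in addition,

$$
\tfrac12E(U(x)-U(y))^2=\int(1-\cos\langle t,x-y\rangle)\,\nu(t)\,dt,
$$

where $\nu$ is radial, is bounded away from zero on bounded sets, and satisfies $\int\min(1,|t|^2)\nu(t)\,dt<\infty$. Fractional Brownian fields of every Hurst index in $(0,1)$ are regular. So are centered fields with Gaussian or Matérn covariance, which give the usual kernel measures of dependence [13].

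**Theorem 5.**

(i) *Let $\theta_n$ be positive, nonincreasing and not rapid. There is a stationary sequence of fair signs, whose partial sums are not asymptotically normal under any normalization, such that*

$$
\operatorname{Cor}_{U,V}(X_I,X_J)\le\theta_n
$$

*for all $n\ge1$, all finite nonempty $I\subset(-\infty,0]$ and $J\subset[n,\infty)$, and all isotropic fields $U,V$.*

(ii) *Choose one regular field in each dimension, and use these fields in place of Brownian motion in the definition of $r(n)$. Then Theorems 2 and 4 remain true.*

The proof is in the Appendix. Part (i) needs more than the uniform bound (3.4), because an arbitrary field can put all its weight on sets $A$ of one large size.

### 4.2. Affine invariance

The affinely invariant distance correlation first standardizes each vector by its covariance matrix. The sequences of Section 3 are pairwise independent with unit variance, so every $X_I$ is already standardized. Corollary 1 and the necessity part of Theorem 4 therefore hold for this version as well.

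## 5. Applications

**Example 1 (Normal approximation for a mean).** Take $k=4$ in Corollary 1. Every lagged distance correlation $\mathcal R(X_0,X_n)$, $n\ne0$, is zero, and the standard error $n^{-1/2}$ of the sample mean is exact. The coefficients $r(n)=O(n^{-3/2})$ are summable. Nevertheless,

$$
\liminf_n\ \sup_x\big|P(S_n/\sqrt n\le x)-\Phi(x)\big|>0,
$$

where $\Phi$ is the standard normal distribution function. Taking $\ell_j=(24k)^{j+j_0}$ for $j\ge1$, with $j_0$ large, preserves these conclusions and makes $\sup_nr(n)$ as small as desired.

**Example 2 (Maximal correlation).** Let $\rho(n)$ be the maximal correlation between $(X_t)_{t\le0}$ and $(X_t)_{t\ge n}$, for a sequence with finite variance. By (2.2), $\mathcal V^2(X_I,X_J)$ is the inner product of two doubly centered distances, whose norms are $\mathcal V(X_I)$ and $\mathcal V(X_J)$. Conditional expectation contracts each of the two centered arguments by the factor $\rho(n)$. Hence $r(n)\le\rho(n)$.

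In the other direction, Corollary 1 and the theorem of Ibragimov quoted in the Introduction give, for every $a$, a sequence with $r(n)=O(n^{-a})$ and $\inf_n\rho(n)>0$.

## 6. Summary

A monotone bound on the distance correlation between past and future guarantees the central limit theorem exactly when it decreases faster than every power. The same threshold holds for every regular isotropic field, and no isotropic field lowers it. For distance correlation, the critical exponent for the $k$th moment is $(k-1)/2$ when $k\ge4$ is even. For the other orders we have proved only the sufficiency of $a>(k-1)/2$.

## Appendix: Proofs of statements

### A.1. Proof of Lemma 1

Write $X=X_I$ and $Y=X_J$, and put

$$
F_{s,t}(u,v)=\operatorname{Cov}\big(X^{\otimes s}e^{-u|X|^2},\,Y^{\otimes t}e^{-v|Y|^2}\big).
$$

Insert into (2.2) the identities

$$
|x|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-u|x|^2})\frac{du}{u^{3/2}},\qquad
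e^{-u|x-x'|^2}=e^{-u|x|^2-u|x'|^2}\sum_{s\ge0}\frac{(2u)^s}{s!}\langle x,x'\rangle^s .
$$

Fubini's theorem applies because the second moments are finite and the second expansion, summed in absolute value, is at most 1. Both marginals of $H$ vanish, so

$$
\mathcal V^2(X,Y)=\frac1{4\pi}\sum_{s,t\ge0}\frac{2^{s+t}}{s!\,t!}\int_0^\infty\!\!\int_0^\infty u^{s-3/2}v^{t-3/2}\|F_{s,t}(u,v)\|^2\,du\,dv .
$$

Keep one term and restrict the integral to $[h,2Nh]^2$. For integers $1\le l,l'\le N$, the Cauchy–Schwarz inequality gives

$$
h^{-2}\int_h^{2h}\!\!\int_h^{2h}\|F_{s,t}(lu,l'v)\|\,du\,dv\le Ch^{-(s+t-1)/2}\,\mathcal V(X,Y). \tag{A.1}
$$

We now extrapolate to $u=v=0$. Let

$$
\phi_u(x)=1-(1-e^{-u|x|^2})^N=\sum_{l=1}^N(-1)^{l+1}\binom Nl e^{-lu|x|^2}.
$$

Then $0\le\phi_u\le1$ and $1-\phi_u(x)\le(u|x|^2)^N$. For any random tensors $\xi,\zeta$ we have $\|\operatorname{Cov}(\xi,\zeta)\|\le\|\xi\|_2\|\zeta\|_2$. Also, $|X|^p$ and $|Y|^p$ have $L^2$ norm at most $C_pm^{p/2}$. Hence, for $u,v\le2h$,

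$$
\big\|\operatorname{Cov}(X^{\otimes s},Y^{\otimes t})-\operatorname{Cov}\big(X^{\otimes s}\phi_u(X),Y^{\otimes t}\phi_v(Y)\big)\big\|\le Cm^{(s+t)/2}(hm)^N.
$$

The second covariance is a fixed linear combination of the $F_{s,t}(lu,l'v)$. Average over $[h,2h]^2$ and use (A.1). ∎

### A.2. Proof of Lemma 2

By (2.2), $\mathcal V(X)$ is the $L^2$ norm of the doubly centered version of $|X-X'|$. Equivalently, it is the $L^2$ distance from $|X-X'|$ to the space of variables $g_1(X)+g_2(X')$. Put $Q=|X|^2$ and $Q'=|X'|^2$.

Integrating the mixed derivative of $\sqrt{q+q'}$ gives

$$
\begin{aligned}
&\big|\sqrt{Q+Q'}-\sqrt{Q+\mu}-\sqrt{\mu+Q'}+\sqrt{2\mu}\big|\\
&\qquad\le\frac{|Q-\mu||Q'-\mu|}{4\mu^{3/2}}\int_0^1\!\!\int_0^1\frac{dx\,dy}{(2-x-y)^{3/2}} .
\end{aligned}
$$

The integral is $8-4\sqrt2<4$. Thus $\sqrt{Q+Q'}$ lies within $v\mu^{-3/2}$ of that space.

Next,

$$
\big(|X-X'|-\sqrt{Q+Q'}\big)^2\le\frac{4\langle X,X'\rangle^2}{Q+Q'}\le Q+Q'.
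$$

The event $Q+Q'\ge\mu/2$ contributes at most $8\|\Sigma\|^2/\mu$ to the expectation of the left side. Its complement has probability at most $(4v/\mu^2)^2$, by Chebyshev's inequality and independence, and so contributes at most $8v^2/\mu^3$. The triangle inequality finishes the proof. ∎

### A.3. Proof of Theorem 1

We use the following bound on joint cumulants. If $1\le s<d$, then

$$
|\kappa(\xi_1,\dots,\xi_d)|\le C\sum_{A,B}\Big|\operatorname{Cov}\Big(\prod_{i\in A}\xi_i,\prod_{i\in B}\xi_i\Big)\Big|. \tag{A.2}
$$

The sum is over nonempty $A\subset\{1,\dots,s\}$ and $B\subset\{s+1,\dots,d\}$, and $C$ depends only on $d$ and a bound for the $E|\xi_i|^d$. Indeed, the cumulant is a fixed polynomial in the mixed moments. It vanishes when each moment is replaced by the product of its two parts, since this corresponds to making the two groups independent.

*Step 1.* Apply Lemma 1 with $m=1$ and $h=n^{-\eta}$, taking $\eta$ small and then $N$ large. For some $a'\in(1/2,1)$, both $\gamma(n)$ and $\operatorname{Cov}(X_0^2,X_n^2)$ are $O(n^{-a'})$.

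For an interval $I$ of length $m$, the quantities in Lemma 2 therefore satisfy $\mu=m\gamma(0)$, $\|\Sigma\|^2\le Cm$ and $v\le Cm^{3/2}$. Thus $\mathcal V(X_I)\le C$, uniformly in $m$.

*Step 2.* Fix $2\le d\le k$ and $0<\eta<a-(k-1)/2$. For integers $g\ge1$ and $p$, put

$$
m=5dg,\qquad I=(p-m,p],\qquad J=[p+g,p+g+m).
$$

Step 1 gives $\mathcal V(X_I,X_J)\le Cg^{-a}$. Apply Lemma 1 with $h=m^{-1-\eta/d}$ and $N$ large. For $s',t'\ge1$ with $s'+t'\le d$,

$$
\|\operatorname{Cov}(X_I^{\otimes s'},X_J^{\otimes t'})\|\le Cg^{(s'+t'-1)/2-a+\eta}.
$$

Sum (A.2) over $(t_1,\dots,t_d)\in I^s\times J^{d-s}$, with $\xi_i=X_{t_i}$. For a term with $|A|+|B|=b$, the unused indices contribute a factor $m^{d-b}$, and Cauchy–Schwarz contributes $m^{b/2}$. Therefore

$$
\sum_{I^s\times J^{d-s}}|\kappa(X_{t_1},\dots,X_{t_d})|\le Cg^{d-1/2-a+\eta}. \tag{A.3}
$$

*Step 3.* Consider tuples $1\le t_1\le\dots\le t_d\le n$. There are $O(n)$ with all gaps at most 1. For any other tuple, the largest gap $t_{s+1}-t_s$ lies in $[2g,4g)$ for some $g\in\{1,2,4,\dots\}$ with $g\le n$. The tuple then belongs to $I^s\times J^{d-s}$ for $p=g\lceil t_s/g\rceil$. There are at most $2n/g$ such values of $p$. By (A.3),

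$$
\sum_{1\le t_1\le\dots\le t_d\le n}|\kappa(X_{t_1},\dots,X_{t_d})|\le Cn+Cn\sum_{g\le n,\ g\text{ dyadic}}g^{d-3/2-a+\eta}.
$$

The last exponent is strictly less than $d/2-1$. For $d=2$ the right side is $O(n)$, so $\sum|\gamma(n)|<\infty$ and $\operatorname{Var}S_n/n\to\sigma^2$. For $3\le d\le k$ it is $o(n^{d/2})$, so the $d$th cumulant of $S_n/\sqrt n$ tends to zero. ∎

### A.4. Proof of Theorem 2

Let $F,G$ be real Schwartz functions with compactly supported Fourier transforms. The weight in (2.1) is bounded away from zero on bounded sets, and $\mathcal V(X_I)$ is bounded when $|I|$ is bounded. Fourier inversion, Cauchy–Schwarz and Plancherel's identity therefore give

$$
|\operatorname{Cov}(F(X_I),G(X_J))|\le C\,\|F\|_{L^2(dx)}\|G\|_{L^2(dx)}\,r(n) \tag{A.4}
$$

whenever $\min J-\max I\ge n\ge1$. Apart from the marginal law, $C$ depends only on $|I|$, $|J|$ and a radius containing the Fourier supports.

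We may assume $\delta\le2$. Take a real Schwartz function $h$ with $h(0)=1$ and Fourier support in $[-1,1]$. For $R\ge1$, put $\varphi_R(x)=xh(x/R)$ and $g_R(x)=x-\varphi_R(x)$. Since $|g_R(x)|\le C|x|\min(1,|x|/R)$,

$$
\|\varphi_R\|_{L^2(dx)}=CR^{3/2},\qquad \|g_R(X_0)\|_2\le CR^{-\delta/2}. \tag{A.5}
$$

Fix $R$ and $d\ge2$. A product of at most $d$ variables $\varphi_R(X_t)$ has the form $F(X_I)$, with $F$ from a finite list of functions allowed in (A.4). By (A.2), a joint cumulant of $d$ such variables with largest time gap $g\ge1$ is at most $Cr(g)$ in absolute value. At most $n(g+1)^{d-1}$ nondecreasing tuples in $[1,n]$ have largest gap $g$.

Since $r$ is rapid, the covariances of $\varphi_R(X_t)$ are summable, and each cumulant of $\sum_{t=1}^n\varphi_R(X_t)$ is $O(n)$. After centering and division by $\sqrt n$, these sums therefore converge in law to some $N(0,\sigma_R^2)$.

For the remainder, we claim that

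$$
|\operatorname{Cov}(g_R(X_0),g_R(X_n))|\le C\min(R^{-\delta},n^{-2})\qquad(R,n\ge1).
$$

The first bound follows from (A.5), and it implies the second when $R\ge R_n:=n^{4/\delta}$. If $R<R_n$, replace $g_R$ by $\varphi_{R_n}-\varphi_R$. By (A.5), this changes the covariance by $O(n^{-2})$. By (A.4), the new covariance is $O(R_n^3r(n))=O(n^{-2})$. Replacing $x$ by $\varphi_{R_n}(x)$ in the same way shows that $\gamma(n)=O(n^{-2})$.

Dominated convergence now gives

$$
\sup_n\frac1n\operatorname{Var}\sum_{t=1}^ng_R(X_t)\longrightarrow0\qquad(R\to\infty).
$$

Thus $S_n/\sqrt n$ is approximated in $L^2$, uniformly in $n$, by asymptotically normal variables, and $\sigma_R\to\sigma$. ∎

### A.5. Proof of Lemma 3

For $0\le\tau\le2\lambda_{j+1}$, put

$$
\varepsilon_j=\varepsilon_j(\tau)=\tau^2+\sum_{i=1}^j\Big(k\tau^2\ell_i+\frac8{\ell_i}\Big).
$$

By (3.1), $\varepsilon_j\le\frac13+\frac16=\frac12$. We show by induction that, for all such $\tau$, every stage $j$ cell $c$, every odd $A\subset c$ and every $u\in c$,

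$$
|E_j[\chi_A\sin\tau Y_c]|\le(1+\varepsilon_j)\tau,\qquad E_j[X_u\sin\tau Y_c]\ge(1-\varepsilon_j)\tau. \tag{A.6}
$$

First note what (A.6) implies for a finite union $G$ of stage $j$ cells. The expectation $E_j[\chi_Ae^{\mathrm i\tau Y_G}]$ factors over the cells. Each factor has modulus at most 1, and is real or purely imaginary according as $A\cap c$ is even or odd. An odd $A$ has odd intersection with some cell. Also $E_j\cos\tau Y_{G\setminus c}\ge1-\tau^2|G|/2$. Hence, for odd $A\subset G$ and $u\in G$,

$$
\begin{aligned}
|E_j[\chi_A\sin\tau Y_G]|&\le(1+\varepsilon_j)\tau,\\
E_j[X_u\sin\tau Y_G]&\ge(1-\varepsilon_j)(1-\tau^2|G|/2)\,\tau\quad\text{if }\tau^2|G|\le2.
\end{aligned}\tag{A.7}
$$

At stage 0, both expectations in (A.6) equal $\sin\tau$, and the bounds hold. In the inductive step, only a new cell $K=G_1\cup\dots\cup G_k$ needs attention. Write $\lambda=\lambda_j$, so that $\tau\le\lambda$. For odd $A\subset K$,

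$$
\begin{aligned}
E_j[\chi_Ae^{\mathrm i\tau Y_K}]&=E_{j-1}[\chi_Ae^{\mathrm i\tau Y_K}]-\prod_{b=1}^kq_b,\\
q_b&=E_{j-1}\big[\chi_{A\cap G_b}e^{\mathrm i\tau Y_{G_b}}\sin\lambda Y_{G_b}\big].
\end{aligned}
$$

If $A\cap G_b$ is odd, symmetry leaves only the cosine part of the exponential. Use the identity $2\cos\tau y\sin\lambda y=\sin(\lambda+\tau)y+\sin(\lambda-\tau)y$. Both frequencies lie in $[0,2\lambda_j]$, so (A.7) at stage $j-1$ gives $|q_b|\le2\lambda$.

If $A\cap G_b$ is even, only the sine part remains, and $|q_b|\le\tau E_{j-1}|Y_{G_b}|\le\tau/\lambda$.

Since $A$ is odd and $k$ is even, there is a block of each kind. These two contribute at most $2\tau$ to the product. At least two further blocks remain, each contributing at most $\max(2\lambda,\tau/\lambda)\le1$. Therefore

$$
\Big|\prod_bq_b\Big|\le\tau\Big(\frac8{\ell_j}+2\tau^2\ell_j\Big).
$$

Combine this with (A.7) at stage $j-1$ for $G=K$. Since $\tau^2|K|\le k\tau^2\ell_j\le1/6$ and $k/2+2\le k$, we obtain (A.6) at stage $j$.

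Finally, apply (A.7) at stage $j-1$ with $\tau=\lambda_j$ and $|G|\le\ell_j$. This gives both assertions of the lemma, because for even $A$ the expectation is zero by symmetry. ∎

### A.6. Proof of Theorem 5

*Part (i).* We use the sequence of Section 3, with scales chosen below.

*Step 1: a generating function.* Fix the marks and a finitely supported function $z:\mathbb Z\to[0,2]$. Write $z^A=\prod_{u\in A}z_u$ and $|z|_G^2=\sum_{u\in G}z_u^2$. For a union $G$ of stage $j$ cells, put

$$
N_j(G)=\sum_{A\subset G}z^A(E_j\chi_A)^2,\qquad N_j=N_j(\mathbb Z).
$$

These sums are at least 1 and are multiplicative over cells, and $N_0=1$.

Let $\lambda=\lambda_j$ and $L=L_{j-1}$, and let $c$ be a stage $j-1$ cell. For $A\subset c$,

$$
|E_{j-1}[\chi_Ae^{\mathrm i\lambda Y_c}]|^2\le(E_{j-1}\chi_A)^2+\lambda^2L .
$$

For odd $A$ this follows from $|\sin y|\le|y|$, and for even $A$ from $1-\cos y\le y^2/2$. For empty $A$ the last term can be omitted.

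Put $h_c=L3^L\lambda^2\sum_{u\in c}z_u$, and note that $\sum_{\emptyset\ne A\subset c}z^A\le3^L\sum_{u\in c}z_u$. It follows that the sum of $z^A|E_{j-1}[\chi_Ae^{\mathrm i\lambda Y_c}]|^2$ over all $A\subset c$ is at most $e^{h_c}N_{j-1}(c)$. The sum over odd $A$ is at most $h_c$.

An odd subset of a block $G$ has odd intersection with some cell. With $h=\sum_{c\subset G}h_c$, we therefore have

$$
\sum_{A\subset G}z^A\big(E_{j-1}[\chi_A\sin\lambda Y_G]\big)^2\le he^hN_{j-1}(G).
$$

By Cauchy–Schwarz, $h\le L3^L\lambda|z|_G\le2L3^L$. The two terms on the right of (3.3) are never both nonzero, so each new cell $K$ satisfies

$$
N_j(K)\le N_{j-1}(K)\big(1+M(\lambda|z|_K)^k\big),
$$

where $M$ depends only on $k$ and $L$. Now $\lambda|z|_K\le2\sqrt k$ and $\sum_K|z|_K^2\le|z|^2$. Multiplying over cells gives

$$
N_j\le e^{x_j}N_{j-1},\qquad x_j=M_j\min\{(\lambda_j|z|)^2,(\lambda_j|z|)^k\},
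$$

where $M_j$ depends only on $k$ and $\ell_{j-1}$.

Require that $\ell_j\ge2^{j+3}M_j$ for every $j$. Then $\sum_jx_j\le|z|^2/8$. Moreover, (3.4) gives

$$
\sum_Az^A(E_j\chi_A-E_{j-1}\chi_A)^2=N_j-N_{j-1}\le x_je^{x_j}N_{j-1}.
$$

Average over the marks and use Jensen's inequality to obtain

$$
\sum_Az^A\beta_j(A)^2\le e^{|z|^2/8},\qquad \sum_Az^Ad_j(A)^2\le M_j\lambda_j^k|z|^ke^{|z|^2/8}.
$$

Applying these bounds to $z$, $z1_I$ and $z1_J$ in the three terms of (3.8) yields

$$
\sum_{A\subset I,\,B\subset J}z^{A\cup B}D_j(A,B)^2\le9M_j\lambda_j^k|z|^ke^{|z|^2/8}. \tag{A.8}
$$

*Step 2: arbitrary isotropic fields.* The proof of (3.5) used only isotropy. It therefore represents $\operatorname{Cov}^2_{U,V}$ with nonnegative weights $w_A,w'_B$ that depend only on the sizes of the sets. Put $\|w\|^2=\sum_Aw_A^2$.

By (3.4), $|E\chi_A|\le(2\lambda_1)^k\le1/2$ for nonempty $A$. The diagonal terms in (3.5) then give $\operatorname{Var}_U(X_I)\ge\|w\|/2$, and likewise $\operatorname{Var}_V(X_J)\ge\|w'\|/2$.

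Fix $1\le s\le|I|$ and $1\le t\le|J|$. Let $z$ equal $2\sqrt{s/|I|}$ on $I$, $2\sqrt{t/|J|}$ on $J$, and zero elsewhere. Then $|z|^2=4(s+t)$. For $A\subset I$ of size $s$,

$$
w_A\le\|w\|\binom{|I|}s^{-1/2}\le\|w\|\Big(\frac s{|I|}\Big)^{s/2}=2^{-s}\|w\|\,z^A,
$$

and similarly for $B\subset J$ of size $t$. Use (A.8) for each pair $(s,t)$ and sum:

$$
\sum_{A,B}w_Aw'_BD_j(A,B)^2\le9M_j\lambda_j^k\|w\|\|w'\|\sum_{s,t\ge1}(4s+4t)^{k/2}\Big(\frac{\sqrt e}2\Big)^{s+t}.
$$

The series converges. By (3.8) and Minkowski's inequality,

$$
\operatorname{Cor}_{U,V}(X_I,X_J)\le C'_k\sum_{j:\,4L_j\ge n}M_j^{1/2}\,\ell_j^{-k/4},
$$

where $C_k'$ depends only on $k$.

*Step 3: choice of scales.* Suppose that $\sup_nn^a\theta_n=\infty$, and take an even $k\ge\max(4,4a)$. The constant $M_j$ is known before $\ell_j$ is chosen. As in the proof of Theorem 4, we can choose $\ell_j$ to satisfy (3.1), the requirement $\ell_j\ge2^{j+3}M_j$, and

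$$
C'_kM_j^{1/2}\ell_j^{-k/4}\le2^{-j}\theta_{4L_j}.
$$

This gives the stated bound. Inequality (3.7) and Remark 1, along $n=2L_j$, exclude asymptotic normality.

*Part (ii).* For regular fields with densities $\nu,\nu'$, formula (2.1) becomes

$$
\operatorname{Cov}^2_{U,V}(X,Y)=\iint|f_{X,Y}(t,s)-f_X(t)f_Y(s)|^2\,\nu(t)\nu'(s)\,dt\,ds;
$$

compare [2, 13]. To verify this, put $X_U=U(X)-E[U(X)\mid U]$ and note that

$$
E[X_UX'_U\mid X,X']=\int\big(e^{\mathrm i\langle t,X\rangle}-f_X(t)\big)\overline{\big(e^{\mathrm i\langle t,X'\rangle}-f_X(t)\big)}\,\nu(t)\,dt .
$$

Multiply by the corresponding identity for $Y$ and take expectations. Fubini's theorem is justified by Cauchy–Schwarz and the bound

$$
E X_U^2=\int(1-|f_X(t)|^2)\,\nu(t)\,dt\le C(1+E|X|^2).
$$

The same quantity bounds $\operatorname{Var}_U(X)$. Thus (A.4) holds for the new coefficient. That inequality was the only property of $r$ used in proving Theorem 2, so Theorem 2 carries over. Together with part (i), it gives Theorem 4. ∎

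## References

[1] Bakirov, N. K. and Székely, G. J. (2011). Brownian covariance and central limit theorem for stationary sequences. *Theory Probab. Appl.* **55** 371–394.

[2] Böttcher, B., Keller-Ressel, M. and Schilling, R. L. (2018). Detecting independence of random vectors: generalized distance covariance and Gaussian covariance. *Mod. Stoch. Theory Appl.* **5** 353–383.

[3] Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. *Stochastic Process. Appl.* **119** 3300–3318.

[4] Davis, R. A., Matsui, M., Mikosch, T. and Wan, P. (2018). Applications of distance correlation to time series. *Bernoulli* **24** 3087–3116.

[5] Derksen, H., Ivanov, P., Lee, C. H. and Viola, E. (2024). Pseudorandomness, symmetry, smoothing: I. arXiv:2405.13143.

[6] Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.* **84** 313–342.

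[7] Gao, L., Fan, Y., Lv, J. and Shao, Q.-M. (2021). Asymptotic distributions of high-dimensional distance correlation inference. *Ann. Statist.* **49** 1999–2020.

[8] Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* **20** 135–141.

[9] Ibragimov, I. A. and Linnik, Yu. V. (1971). *Independent and Stationary Sequences of Random Variables.* Wolters-Noordhoff, Groningen.

[10] Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. *Stochastics* **23** 439–448.

[11] O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. In *Proceedings of APPROX/RANDOM 2018.*

[12] Pruss, A. R. (1998). A bounded $N$-tuplewise independent and identically distributed counterexample to the CLT. *Probab. Theory Related Fields* **111** 323–332.

[13] Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* **41** 2263–2291.

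[14] Székely, G. J. and Rizzo, M. L. (2009). Brownian distance covariance. *Ann. Appl. Stat.* **3** 1236–1265.

[15] Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* **35** 2769–2794.

[16] Yan, J. and Zhang, X. (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* **110** 411–430.

[17] Zhu, C., Zhang, X., Yao, S. and Shao, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. *Ann. Statist.* **48** 3366–3394.
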